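\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{tikz}

\title{Taking Convex Polyhedra Apart with a Fixed Number of Hands is Undecidable}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Taking Convex Polyhedra Apart with a Fixed Number of Hands}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[300]{Theory of computation~Problems, reductions and completeness}
\keywords{Assembly planning, Sliding-block puzzles, Convex polyhedra, Undecidability}

\newcommand{\M}{\mathcal M}
\newcommand{\Ph}{P_{\mathrm{halt}}}
\newcommand{\dg}{^\circ}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every fixed $h\ge2$, no algorithm decides whether a finite set of convex polyhedra in otherwise empty three-dimensional space can be taken apart with $h$ hands. The polyhedra have rational vertices and may touch. A hand moves any group of them rigidly, rotations included, and any finite number of moves is allowed. The reduction is from the halting problem for a two-counter machine. For each $h$ it uses one fixed set of polyhedra, of which only the starting positions vary. If the machine halts, the parts can be separated by sliding one at a time; otherwise $h$ hands cannot release any of them. By contrast, convex parts can always be separated in the plane, or with one hand per part. On the way we obtain undecidability, again for each fixed $h\ge2$, for rectangles and triangles moving in a bounded rectangular tray, and for planar assemblies with two nonconvex parts.
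\end{abstract}

\section{Introduction}

An undecidable puzzle needs somewhere to keep an unbounded amount of information. Geller \cite{geller} observed that a finite level of the block-pushing game \textit{Baba is You} has only finitely many states, and proved the game undecidable after attaching an infinite hallway to the level. Abel and Hendrickson \cite{abel} kept the level bounded and let the number of objects grow instead. Both constructions rely on rules that create objects. For mechanical puzzles, in which the only rule is that solid pieces cannot overlap, the classical results are of a different kind. Sliding-block puzzles on a grid are PSPACE-complete \cite{hearn}, and it is decidable whether rectilinear pieces in the plane can be separated by rectilinear moves \cite{chazelle}.

We show that taking an object apart is nevertheless undecidable, even when all of its parts are convex and there are no walls or obstacles. The unbounded memory lies in the exact positions of the parts. We use the standard model of assembly planning, in which the player has a limited number of hands \cite{natarajan,snoeyink}.

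\begin{definition}\label{def:main}
An \emph{assembly} is a finite set of polyhedra, or of polygons in the plane, with pairwise disjoint interiors. An \emph{$h$-handed move} partitions these parts into at most $h$ groups and moves each group continuously as a rigid body, keeping the interiors disjoint. The assembly can be \emph{taken apart with $h$ hands} if finite sequences of such moves can make all distances between parts arbitrarily large. A \emph{slide} is a two-handed move that translates one part along a segment and leaves the others still.
\end{definition}

Throughout, $\M$ is a fixed machine for which halting on a given input $N\in\mathbb N$ is undecidable.

\begin{theorem}\label{thm:main}
For every $h\ge2$ there are finitely many convex polyhedra in $\mathbb R^3$ with rational vertices, and an algorithm that, given $N$, places them by rational translations in an assembly with the following properties.
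\begin{enumerate}
\item If $\M$ halts on $N$, the assembly can be taken apart by slides.
\item Otherwise, every finite sequence of $h$-handed moves leaves the convex hull of the assembly unchanged up to a rigid motion.
\end{enumerate}
In particular, it is undecidable whether an assembly of convex polyhedra can be taken apart with $h$ hands.
\end{theorem}

Since $h$ is arbitrary, the least number of hands needed for an assembly of convex polyhedra cannot be computed, or even approximated within a constant factor. Convex polygons can always be taken apart by slides \cite{guibas}, so the dimension in Theorem~\ref{thm:main} is the smallest possible. In the plane, two nonconvex parts are enough.

\begin{theorem}\label{thm:plane}
Theorem~\ref{thm:main} also holds with polygons in the plane in place of convex polyhedra. Two of the polygons are nonconvex, and the others are rectangles and right isosceles triangles.
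\end{theorem}

Section~2 reviews earlier work and fixes the decision problems. Section~3 builds a sliding-block puzzle that releases a bolt exactly when $\M$ halts, and then a cage of convex parts that the bolt keeps locked.

\section{Background}

\subsection{More on taking things apart}

Assembly planning is PSPACE-hard \cite{natarajan}, and deciding whether one rigid subassembly can be removed is NP-complete \cite{wilson}. When all parts may move independently at the same time, reachability is a connectivity question about a semialgebraic set, and is decidable \cite{schwartz}. Vendittelli, Laumond and Mishra \cite{vendittelli} study decidability for a robot that moves a limited number of objects at once. Their argument rests on local controllability, which the tight contacts in our construction remove.

For convex parts $Q_i$ and unlimited hands there is nothing to decide. Choose $p_i\in Q_i$ and translate $Q_i$ by $tp_i$ at time $t$. The translate lies in $(1+t)Q_i$, so no collision occurs. Snoeyink and Stolfi \cite{snoeyink} showed that two hands do not always suffice, with six convex parts for translations and thirty for general rigid motions; see \cite[Section~5]{geobotics} for a recent account. Theorem~\ref{thm:main} gives such examples for every number of hands. We know of no earlier undecidability result for disassembly, even with nonconvex parts.

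Several ingredients come from elsewhere. Storing the memory of a machine in a few real coordinates is familiar from dynamical systems and ray tracing \cite{moore,reif}. That a deterministic computation may safely be allowed to run backwards goes back to Post \cite{post}. Abrahamsen, Miltzow and Seiferth \cite{packing} represent real variables by tiny displacements in an almost perfect packing, as our tray does. Convex parts that block one another cyclically are the basis of \cite{snoeyink}, although our cage is built differently.

\subsection{Formalizing the decision problems}

\begin{definition}
A \emph{two-counter machine} has states $0,\dots,q^*$ and two counters with values in $\mathbb N$. Each state $q$ other than the halting state $q^*$ has one instruction. It either increments a specified counter and goes to a state $q'$, or tests a specified counter, going to $q'$ if it is zero and otherwise decrementing it and going to $q''$.
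\end{definition}

Minsky \cite{minsky} proved that there is such a machine for which it is undecidable, given $N$, whether the run from state $0$ with counters $(N,0)$ halts. We take this to be $\M$, adding instructions so that it empties both counters before halting. We also use the theorem of Guibas and Yao \cite{guibas}: finitely many convex polygons with disjoint interiors can be translated to infinity in any prescribed direction, one at a time, without collisions.

In Definition~\ref{def:main}, a group need not be connected, a group that stays still counts as a hand, and the partition may change after each move. Parts may touch, and this is necessary for Theorem~\ref{thm:main}. If no two convex parts touch, the expanding motion above keeps a positive clearance, so short slides can imitate it.

\section{The reduction}

Consider two sliders whose displacements along a frame are forced to satisfy $z_2=2z_1$. They have one degree of freedom, but neither can move alone, and they cannot move as one rigid group. A player with one hand on the frame and one hand free cannot change $z_1$, so the sliders store a real number exactly. More sliders defeat more hands. We will use two registers of this kind, of which at least one is locked at all times.

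Fix $h\ge2$ for the rest of the paper.

\subsection{Storing numbers}

The \emph{code} of the configuration with state $q$ and counters $c_1,c_2$ is the point $(q,2^{-c_1},2^{-c_2})$ of $V=[0,q^*]\times[0,1]^2$. Let $\sim$ be the smallest reflexive and symmetric relation on $V$ such that, for all $x,y\in[0,1]$,
\begin{align*}
&(q,x,y)\sim(q',x/2,y) &&\text{if $q$ increments the first counter,}\\
&(q,1,y)\sim(q',1,y),\quad (q,x/2,y)\sim(q'',x,y) &&\text{if $q$ tests the first counter,}
\end{align*}
and likewise for the second counter. This relation is a finite union of rational convex polytopes. Each code is related to the code of its successor. Conversely, anything related to a code is the code of the same configuration, of its successor, or of a predecessor. Since $\M$ is deterministic, related codes either both lead to halting or both do not. Hence $v_N=(0,2^{-N},1)$ and $v^*=(q^*,1,1)$ lie in the same component of the graph $(V,\sim)$ if and only if $\M$ halts on $N$.

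Put $e(v)=(v,2v,\dots,(h+1)v)$, and let $E$ be an axis-parallel rational box containing $e(V)$. Let $S$ be the set of points $(X,Y,t,g)$ that satisfy one of the following conditions:
\[
\begin{array}{lll}
X\in e(V),\ Y\in E, & t=0, & g=0;\\
X\in E,\ Y\in e(V), & t=1, & g=0;\\
X=e(v),\ Y=e(w)\text{ for some }v\sim w,\quad & 0\le t\le1,\quad & g=0;\\
X=Y=e(v^*), & t=0, & 0\le g\le 1.
\end{array}
\]
These conditions express $S$ as a union of rational convex polytopes $P_1,\dots,P_m$. We write $\Ph$ for the one given by the last line. The starting point is $z^N=(e(v_N),e(v_N),0,0)$.

A \emph{step} joins two points of a common $P_j$ that differ in one coordinate. A path is \emph{$h$-limited} if it is a finite concatenation of continuous paths, within each of which the difference of any two points has at most $h$ distinct nonzero entries.

\begin{lemma}\label{lem:store}
If $\M$ halts on $N$, finitely many steps lead from $z^N$ to a point with $g=1$, and only the last step changes $g$. Otherwise, no $h$-limited path in $S$ from $z^N$ meets $\Ph$.
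\end{lemma}

\begin{proof}
Suppose that $X=Y=e(v)$, $t=0$ and $v\sim w$. Change $Y$ to $e(w)$ one coordinate at a time, raise $t$ to $1$, change $X$ to $e(w)$, and lower $t$ to $0$. If $\M$ halts, repeating this reaches $\Ph$, where $g$ can be raised.

Now take an $h$-limited path. While $t<1$ we have $X\in e(V)$. The difference of two distinct points of $e(V)$ has at least $h+1$ distinct nonzero entries, so $X$ is locally constant while $t<1$. Likewise $Y$ lies in $e(V)$ and is locally constant while $t>0$. Assign to each time the component of $e^{-1}(X)$ if $t<1$, and that of $e^{-1}(Y)$ if $t>0$. The two agree when $0<t<1$. The assigned component is locally constant, so it is always that of $v_N$. On $\Ph$ it would be that of $v^*$.
\end{proof}

\subsection{Simplifying the constraints}

A \emph{simple system} has constraints of two kinds. An \emph{inequality} has the form $\sigma L\le\gamma$, where $\sigma=\pm1$, $\gamma$ is an integer, and $L$ is a sum of variables with repetitions allowed. A \emph{gate} has the form ``$k_j\le0$ or $s_j\le0$''. The variables appearing in gates are all distinct.

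\begin{lemma}\label{lem:simple}
There is a simple system in the coordinates of $S$ and some new variables, with only new variables in gates, whose solutions all project into $S$. Each $z^N$ has a computable rational lift to a solution. Every sequence of steps from $z^N$ lifts to a sequence of solutions that starts at this lift and changes one variable at a time. All these solutions lie in a bounded set independent of $N$.
\end{lemma}

\begin{proof}
Describe each $P_j$ by inequalities $\alpha\cdot z\le\gamma$ with integer coefficients. Introduce $k_j$ and $s_j$ with their gate, impose $\alpha\cdot z-s_j\le\gamma$ for each inequality of $P_j$, and impose $k_1+\dots+k_m\ge1$. In any solution some $k_j$ is positive, so $s_j\le0$ and $z\in P_j$.

Choose a positive integer $K$ such that $\alpha\cdot z-K\le\gamma$ on $S$ for all these inequalities. Lift $z\in P_j$ by setting $(k_j,s_j)=(1,0)$, and $(k_i,s_i)=(0,K)$ for $i\ne j$. A step within $P_j$ changes no new variable. At a point of $P_j\cap P_i$ we pass from the first lift to the second by lowering $s_i$, raising $k_i$, lowering $k_j$ and raising $s_j$, in that order.

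It remains to separate signs. Write each linear inequality as $L^+-L^-\le\gamma$, where $L^+$ and $L^-$ are sums with no variable in common. Replace it by
\[L^++u\le\gamma,\qquad -(L^-+u)\le0,\]
where $u$ is new. These imply the old inequality, and we lift by setting $u=-L^-$. To increase an old variable, change it first and then reset the variables $u$ one at a time. Before $u$ is reset we have $L^-+u\ge0$, and $L^++u$ equals either the old or the new value of $L^+-L^-$. So both inequalities hold throughout. To decrease a variable, reverse this procedure.
\end{proof}

\subsection{Ruling out rotation}

All our control over rotations comes from one identity, a form of Viviani's theorem. Planar statements are included by thickening polygons to prisms.

\begin{lemma}\label{lem:rot}
Let $n_j$ be unit vectors with $\sum\lambda_jn_j=0$, where all $\lambda_j>0$. Let $\Pi_j$ be the plane through $O+d_jn_j$ perpendicular to $n_j$. Apply a rigid motion with rotation part $A$, and suppose that the image of $\Pi_j$ contains $O+d_j'n_j$. Then
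\[\sum\lambda_j(d_j'-d_j)=\tfrac12\sum\lambda_jd_j'\,|An_j-n_j|^2 .\]
\end{lemma}

\begin{proof}
Take $O$ as the origin and write the motion as $y\mapsto Ay+w$. Then $d_j'(n_j\cdot An_j)=d_j+w\cdot An_j$. Multiply by $\lambda_j$ and sum, so that the terms in $w$ cancel. Finally use $n_j\cdot An_j=1-\frac12|An_j-n_j|^2$.
\end{proof}

We need three consequences.

\textbf{Chords.} Suppose that a line crosses two parallel faces of a part at right angles. After a small motion, the chord between these faces is at least as long as before, with equality only if $A$ fixes the direction of the line. This is the case $n_2=-n_1$, with $O$ between the faces.

\textbf{Cut squares.} Cut a unit square along its northwest--southeast diagonal, and move the two triangles so that no point travels more than $1/100$ and they do not overlap. Let $\xi$ be the distance from the west leg to the east leg, measured along the original west--east centre line. Define $\eta$ likewise from south to north. Then
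\begin{equation}\label{eq:cut}
\xi+\eta\ge2 .
\end{equation}
To see this, apply the lemma to each triangle, with $O$ the centre of the square, $n_1,n_2$ the outward normals of the legs, $n_3$ that of the hypotenuse, and $\lambda=(1,1,\sqrt2)$. We have $d_1',d_2'>0.48$ and $|d_3'|<0.02$, while $|An_3-n_3|^2\le|An_1-n_1|^2+|An_2-n_2|^2$. The right side of the identity is therefore nonnegative, and $d_1'+d_2'+\sqrt2\,d_3'\ge1$. The two values of $d_3'$ have sum at most zero because the triangles do not overlap. Adding gives \eqref{eq:cut}.

\textbf{Holding.} A convex part $Q$ is \emph{held} by three other parts if the following is true for some interior point $O$ of $Q$. It shares with them patches of vertical faces around points $O+d_jn_j$, where $d_j>0$ and the outward normals $n_1,n_2,n_3$ of these faces positively span the horizontal plane. In this situation, if all motions are small and the three parts only translate vertically, then $Q$ only translates vertically. Indeed, the contact points still belong to the three parts, so $0<d_j'\le d_j$. Both sides of the identity must vanish. Thus $A$ fixes every $n_j$, so it is the identity, and the three faces stay in their planes.

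\subsection{Constructing the tray}

We now turn the system of Lemma~\ref{lem:simple} into a sliding-block puzzle. We use compass directions in its plane and keep the word ``vertical'' for the third dimension. The \emph{tray} is a rectangle $[0,W]\times[0,H]$ divided into unit cells, with $W$ and $H$ even. Rows and columns are numbered from $1$ at the southwest corner, and the even ones are padding.

From west to east, the odd columns are:
\begin{itemize}
\item a \emph{guide} column;
\item one column for each inequality with $\sigma=-1$;
\item the \emph{central} column, which is also a guide;
\item one column for each inequality with $\sigma=+1$;
\item for each gate $j$, a guide column followed by a \emph{gate column}, to which we assign $\sigma=+1$.
\end{itemize}
Order the variables with $g$ first and $k_1,\dots,k_m$ last. From south to north, give each variable a block of consecutive odd rows, one for each of its occurrences in an inequality. The blocks of $g$, $s_j$ and $k_j$ each begin with one \emph{extra} row. Just before the block of $k_j$, insert an odd row as the guide row of gate $j$.

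Fuse the cells of the central column from the first to the last row of each block. The resulting rectangle is the \emph{bar} of that variable. For gate $j$, form two dominoes as in Figure~\ref{fig:tray}. The domino $B_j$ consists of the cell where the extra row of $k_j$ meets the gate's guide column, and the cell east of it. The domino $C_j$ consists of the cell where the gate's guide row meets its gate column, and the cell north of it. They touch at a corner.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[fill=black!25] (0,0)--(1,0)--(0,1)--cycle;
\draw[fill=black!25] (1,1)--(1,0)--(0,1)--cycle;
\draw[fill=black!8] (-1,.12) rectangle (0,.88);
\draw[fill=black!8] (1,.12) rectangle (2,.88);
\draw[fill=black!8] (.12,-1) rectangle (.88,0);
\draw[fill=black!8] (.12,1) rectangle (.88,2);
\draw[dashed] (-1.4,.5)--(2.4,.5) (.5,-1.4)--(.5,2.4);
\begin{scope}[xshift=6.5cm]
\draw[fill=black!15] (0,1) rectangle (2,2);
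\draw[fill=black!15] (2,-1) rectangle (3,1);
\draw[dashed] (-.8,1.5)--(2,1.5) (.5,-1.4)--(.5,2.4) (-.8,-.5)--(3.6,-.5) (2.5,-1.4)--(2.5,1);
\node at (1.4,2.3) {$B_j$}; \node at (3.4,.5) {$C_j$};
\node[left] at (-.8,1.5) {$k_j$}; \node[below] at (2.5,-1.4) {$s_j$};
\node[left] at (-.8,-.5) {guide}; \node[below] at (.5,-1.4) {guide};
\end{scope}
\end{tikzpicture}
\caption{Left: a cut cell, which expands in one direction when squeezed in the other. Right: a gate, in which at most one domino can advance past the common corner. Rails are dashed.}\label{fig:tray}
\end{figure}

We mark the following segments of the centre lines of rows and columns, and call them \emph{rails}. They are not physical objects.
\begin{itemize}
\item Every guide and every inequality column has a rail across the whole tray.
\item Gate column $j$ has a rail from the south side of the tray to the north side of $C_j$.
\item The row of an occurrence has a rail from the bar, through the column of its inequality, to the side of the tray. The cell where this row and column meet is \emph{cut}.
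\item The extra row of $s_j$ has a rail from the bar to the east side of the tray. Its cell in gate column $j$ is cut.
\item The extra row of $k_j$ has a rail from the bar to the east side of $B_j$.
\item The extra row of $g$, which is row $1$, has a rail from the west side of the tray to the bar.
\end{itemize}

Divide each cut cell along its northwest--southeast diagonal. The bars, dominoes, triangles and remaining cells are the \emph{tiles}, and they tile the tray. We obtain the \emph{pieces} from them using small rational numbers $0<\delta<\varepsilon<1/100$. From each uncut, unfused cell, shave $\varepsilon$ off the west and east sides unless a west--east rail runs through it, and off the south and north sides unless a south--north rail does. In the column of $\sigma L\le\gamma$, also move the north side of the last piece south by the signed amount $\delta\gamma$. The positions so described are the \emph{homes} of the pieces. The unit square in the southwest corner is the \emph{bolt}.

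A solution $z$ has a \emph{standard arrangement}, obtained by translating the pieces from home as follows. Move the bar of $z_i$ east by $\delta z_i$. Do the same to the pieces on each west--east rail leaving this bar, up to and including the nearer triangle of the cut cell, or along the whole rail if it has no cut cell. Then, for each cut cell in a row of $z_i$, move its northeast triangle and all later pieces on its south--north rail north by $\sigma\delta z_i$.

Take $\delta$ to be a fixed small multiple of $\varepsilon$. We require that all $|\delta\gamma|$ are less than $\varepsilon/4$, and that both coordinates of every translation are less than $\varepsilon/8$ in absolute value for the bounded set of solutions in Lemma~\ref{lem:simple}.

\begin{lemma}\label{lem:move}
For these solutions, the standard arrangement lies in the tray and has no overlaps. If two of them differ in one variable, their standard arrangements are joined by slides. The bolt moves only when $g$ changes.
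\end{lemma}

\begin{proof}
We first list the pairs that can collide. If two cells of different pieces share a side that no rail crosses, at least one is shaved on that side. Of two diagonally adjacent cells, at least one is shaved, except at the common corner of $B_j$ and $C_j$. The four neighbours of a cut cell are shaved on the sides parallel to their rails, so each is at distance at least $\varepsilon/\sqrt2$ from the farther triangle. A piece reaches a side of the tray only at the end of a rail. For translations of the permitted size, it therefore suffices to check consecutive pieces on rails, the ends of rails, the two halves of each cut cell, and the pairs $B_j,C_j$.

In a standard arrangement, consecutive pieces touch without overlapping, and so do the halves of a cut cell. An inequality column fits because $\sigma L\le\gamma$. The bolt fits because $g\ge0$. The dominoes $B_j$ and $C_j$ have advanced by $\delta k_j$ and $\delta s_j$, which are not both positive.

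Suppose that $z_i$ increases by $c$; a decrease is the reverse process. All the following slides have length $\delta c$. Treat the rails east of the bar one at a time. If the rail has a cut cell, slide its northeast triangle and the later pieces of that south--north rail north, northernmost first. Then slide the pieces of the west--east rail that follow the bar east, easternmost first. After all these rails are done, slide the bar east. Now treat the rails west of the bar. Slide the pieces that follow the bar east, easternmost first. If the rail has a cut cell, slide its northeast triangle and the later pieces of that south--north rail south, southernmost first.

Each slide enters a gap that has just been opened, except when the last piece of an inequality column or a domino of a gate advances. These advance monotonically to their final positions, which are legal.
\end{proof}

Next we show that no other motion helps the player. The \emph{deviation} of an arrangement is the largest distance by which the rigid motion of a piece moves a point of its tile from home. The next two lemmas remain true, with the same proofs, if a triangle with legs $\varepsilon$ is removed from the southwest corner of the bolt.

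\begin{lemma}\label{lem:confine}
If $\varepsilon$ is small enough, every continuous planar motion of the pieces inside the tray that starts at one of these standard arrangements keeps the deviation below $1/100$.
\end{lemma}

\begin{proof}
The tiles can tile the tray in only finitely many ways. In any tiling, each tile is connected to the boundary by a chain of shared edge segments, so its angle of rotation is a multiple of $45\dg$. Once the rotations are fixed, build the tiling one tile at a time. The lexicographically least point of the closure of the uncovered region must be the least point of one of the remaining tiles, which leaves finitely many choices at each stage.

Choose $\rho\in(0,1/100)$ that is not the deviation of any tiling. If the lemma failed for a sequence $\varepsilon\to0$, continuity would give arrangements of deviation exactly $\rho$. A subsequence would converge to a nonoverlapping arrangement of the tiles in the tray, again of deviation $\rho$. By area this is a tiling, a contradiction.
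\end{proof}

Fix such an $\varepsilon$. The tray and the pieces are now independent of $N$. We state the next lemma in three dimensions because the cage will need it there.

\begin{lemma}\label{lem:read}
Thicken the pieces to right prisms of a common height at least $1$, and draw the tray and rails at half height. Move the prisms by rigid motions of space, with deviation below $1/100$, so that their interiors avoid one another and the boundary of the tray. Let $\delta z_i$ be the eastward displacement of the west side of bar $i$ at half height. Then $z$ solves the simple system. If $g=0$, the bolt has only been translated vertically. If the motions are planar, the bars have only been translated east or west.
\end{lemma}

\begin{proof}
The deviation is so small that each rail meets its pieces in their original order, and crosses the original faces of its rectangles and legs of its triangles. Along a guide, the original chords fill the rail. Since chords cannot shrink, they all keep their lengths and positions. So each piece on a guide keeps the two crossed faces in their home planes, and can rotate only about the direction of the guide. Its section at half height is an axis-parallel rectangle, at least as large as before in both directions. This applies to the bars, the dominoes and the bolt. It shows that $z_i$ is well defined and proves the last assertion.

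The east side of bar $i$ has advanced by at least $\delta z_i$. Consider a cut cell in a row of $z_i$ and a column of sign $\sigma$. Adding chords between the bar and the side of the tray gives $\xi\le1-\sigma\delta z_i$. Thus $\eta\ge1+\sigma\delta z_i$ by \eqref{eq:cut}. Adding along an inequality column now gives $\sigma L\le\gamma$.

In the same way, the north side of $C_j$ has advanced by at least $\delta s_j$, and the east side of $B_j$ by at least $\delta k_j$. The guides keep the west side of $C_j$ and the south side of $B_j$ on their home lines. If $k_j$ and $s_j$ were both positive, the dominoes would overlap.

Finally, if $g=0$, the original chords also fill the rail in row $1$. All four side faces of the bolt then lie in their home planes.
\end{proof}

\begin{proposition}\label{prop:tray}
Start the planar puzzle at the standard arrangement of the lift of $z^N$. If $\M$ halts on $N$, some sequence of slides ends by moving the bolt east by $\delta$, and does not move it before. Otherwise, throughout any finite sequence of $h$-handed moves, the deviation is below $1/100$, the point of $S$ shown by the bars is outside $\Ph$, and the bolt is at home. Here the tray counts as a part and is the frame of reference.
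\end{proposition}

\begin{proof}
The first claim combines Lemmas~\ref{lem:store}, \ref{lem:simple} and~\ref{lem:move}. For the second, Lemmas~\ref{lem:confine} and~\ref{lem:read} show that the bars trace a continuous path in $S$. During one move, bars in the same group undergo the same translation, so the path is $h$-limited. By Lemma~\ref{lem:store} it avoids $\Ph$. Hence $g=0$ throughout.
\end{proof}

Thus it is undecidable whether $h$ hands can move a designated piece of this fixed, bounded puzzle from a given starting arrangement.

\subsection{Constructing the cage}

The tray must now be made from convex parts that hold one another in place. We use tall \emph{rods} and flat \emph{plates}. Among $8h+1$ designated rods, some nine share a hand in any move, and any nine will force the rest of the cage to move only vertically. Vertical motion will be prevented by cycles of parts resting on one another, all of which pass through the bolt.

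\subparagraph*{Blades and pincers.}
We begin with a diagram in the horizontal plane. A triple $(a,b,c)$ \emph{aims at} $p$ if $b$ and $p$ lie strictly on opposite sides of the line $ac$, and both project orthogonally into the interior of the segment $ac$. The convex quadrilateral $abcp$ is then a \emph{blade} with \emph{tip} $p$. At each vertex $x$ we will choose a \emph{normal}, meaning a unit vector $n$ with $n\cdot(y-x)<0$ for the other three vertices $y$.

Choose a point $O$ on the perpendicular from $b$ to $ac$, very close to $ac$ but not on it. The directions from $O$ to $a$, $b$ and $c$ are normals at those vertices, and they positively span the plane. We always use these normals at the triple.

A \emph{pincer} consists of three blades with a common tip $p$, otherwise disjoint, and lying within an angle of less than $90\dg$ at $p$. Choose two rays from $p$, one strictly between each pair of consecutive blades. Take coordinates centred at $p$ in which they have directions $(\pm\sin\phi,-\cos\phi)$. Give the left, middle and right blades the tip normals
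\[n_1=(\cos\phi,-\sin\phi),\qquad n_2=(0,1),\qquad n_3=(-\cos\phi,-\sin\phi).\]
These also positively span the plane. See Figure~\ref{fig:cage}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1,>=stealth]
\draw[fill=black!12] (-1.2,0)--(.2,.8)--(1.2,0)--(-.2,-2)--cycle;
\draw[dashed] (.2,.25)--(-1.2,0) (.2,.25)--(1.2,0) (.2,.25)--(.2,.8);
\draw[->] (-1.2,0)--(-1.76,-.1); \draw[->] (1.2,0)--(1.76,-.14); \draw[->] (.2,.8)--(.2,1.35);
\node[above] at (-1.25,0) {$a$}; \node[above right] at (.2,.75) {$b$};
\node[above] at (1.3,0) {$c$}; \node[right] at (-.15,-2) {$p$}; \node[below] at (.2,.25) {$O$};
\begin{scope}[xshift=6cm,yshift=.5cm]
\draw[fill=black!12] (0,0)--(235:2.4)--(241:2.55)--(247:2.4)--cycle;
\draw[fill=black!12] (0,0)--(264:2.4)--(270:2.55)--(276:2.4)--cycle;
\draw[fill=black!12] (0,0)--(293:2.4)--(299:2.55)--(305:2.4)--cycle;
\draw[dashed] (0,0)--(255:2.6) (0,0)--(285:2.6);
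\draw[->] (0,0)--(-15:.8) node[right] {$n_1$};
\draw[->] (0,0)--(90:.7) node[right] {$n_2$};
\draw[->] (0,0)--(195:.8) node[left] {$n_3$};
\end{scope}
\end{tikzpicture}
\caption{Left: a blade, which will be held by rods at $a$, $b$ and $c$. Right: a pincer, which will hold a rod at its tip although all three blades arrive from the same side.}\label{fig:cage}
\end{figure}

\subparagraph*{The diagram.}
Choose the following \emph{outer points} on the unit circle:
\begin{itemize}
\item $8h+1$ \emph{witnesses}, with polar angles between $89\dg$ and $91\dg$;
\item four \emph{wall triples}, within $1\dg$ of the angles $30\dg$, $70\dg$, $110\dg$ and $150\dg$;
\item two points at the angles $10\dg$ and $170\dg$.
\end{itemize}
They lie in an open semicircle. So any three of them, in circular order, aim at the origin, and hence at every point of a small open disc $\Delta$ around it. Take $\Delta$ so small that the direction from any point of $\Delta$ to any outer point is within $1\dg$ of that outer point's polar angle.

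For each outer point $p$, choose three \emph{sites} on the $x$-axis in $\Delta$. All sites are distinct and nonzero. Those of the point at $10\dg$ are negative, and those of the point at $170\dg$ are positive. At each site $o$ of $p$, place a triple of \emph{inner points} $(a,b,c)$ aiming at $p$. The segment $ac$ is very short, is centred at $o$, and is perpendicular to $op$. The point $b$ lies on the line $po$ just beyond $o$, much closer to $o$ than $a$ is.

We use the following blades:
\begin{itemize}
\item for each outer point, the pincer formed by the three triples at its sites;
\item for each inner point $p$ and each set of nine witnesses, the pincer with tip $p$ obtained by splitting the nine into three consecutive triples;
\item four \emph{wall blades}, from the wall triples to the origin;
\item a \emph{spacer blade}, with its tip at the origin, whose triple consists of the point at $10\dg$, a witness, and the point at $170\dg$.
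\end{itemize}

\begin{lemma}\label{lem:diagram}
If the inner triples are small and flat enough, no blade contains an outer point, an inner point or the origin, except as one of its own vertices. The interior of every blade meets that of the spacer blade.
\end{lemma}

\begin{proof}
For outer points, the first claim follows from strict convexity of the unit disc. A blade from a site $o$ to $p$ is arbitrarily close to the segment $op$, which meets the $x$-axis only at $o$. So it avoids the origin and the other inner triples. A blade with its tip at the origin meets the $x$-axis only there, so it avoids all sufficiently small inner triples. A blade from witnesses to an inner point $p$ lies within $2\dg$ of the $y$-direction as seen from $p$. The origin and the other triples are seen from $p$ almost along the $x$-axis. The other points of its own triple are seen almost along $ac$, which makes an angle of at least $9\dg$ with the $y$-axis. So this blade avoids them all.

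The spacer blade contains the triangle spanned by the origin and the points at $10\dg$ and $170\dg$. Every blade contains a segment from $\Delta$ to an outer point. If that point has angle between $29\dg$ and $151\dg$, the segment crosses $y=0.1$ with $|x|<0.3$, which is inside the triangle. For the blades with tips at $10\dg$ and $170\dg$, our choice of signs makes the segment from the site cross the $y$-axis inside the triangle.
\end{proof}

\subparagraph*{The layers.}
For each inner or outer point $p$, take two further copies of some blade with tip $p$, called its lower and upper \emph{hooks}. Give them tip normals different from each other and from all other normals used at $p$. The bolt also gets two hooks. They are copies of the wall blade at $150\dg$, with tip normals at the angles $50\dg$ and $55\dg$.

Assign the blades to horizontal layers of height $1$. From bottom to top, the layers contain:
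\begin{enumerate}
\item one hook of the bolt;
\item the lower hooks of the points, one per layer;
\item the pincers, one per layer;
\item the four wall blades together, in the \emph{puzzle layer};
\item the upper hooks of the points, one per layer;
\item the other hook of the bolt.
\end{enumerate}
Between every two consecutive layers of this list, insert a layer containing one copy of the spacer blade, with tip normal $(0,-1)$.

\subparagraph*{The solid parts.}
Let $r>0$ be small compared with every feature of the diagram. Map the starting arrangement of Proposition~\ref{prop:tray} into the plane by the similarity $(x,y)\mapsto r(x-y,x+y)$, and thicken its pieces to fill the height of the puzzle layer. Trim the southwest corner of the bolt, within the corner triangle with legs $\varepsilon/2$ in tray units, so that it gains two edges with inward normals at $50\dg$ and $55\dg$. Extend the bolt vertically through all the layers.

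At each inner or outer point $x$, the \emph{rod} is the prism through all the layers over the polygon
\[\{y:\ \|y-x\|_\infty\le2r,\ \ n\cdot(y-x)\ge-r\text{ for every normal $n$ used at }x\}.\]
For each such $n$, the point $x-rn$ is in the relative interior of an edge of this polygon.

To turn a blade into a \emph{plate}, replace each vertex by a segment perpendicular to its normal, take the convex hull, and thicken it to fill the height of its layer. At an inner or outer point $x$ with normal $n$, the segment has centre $x-rn$ and length $r^2$. At the origin we use the following segments.
\begin{itemize}
\item The wall blades at $30\dg,70\dg,110\dg,150\dg$ use the images of the south, east, north and west sides of the tray. Their tip normals have angles $135\dg,225\dg,315\dg,45\dg$.
\item The hooks of the bolt use its two new edges.
\item The spacers use the segment $y=5r/2$, $|x|\le(W+H)r$.
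\end{itemize}
Every segment is within $O(r)$ of its vertex, and the inequalities defining a normal are strict. So for small $r$, each segment is an edge of the hull with the prescribed outward normal.

We check that the interiors are disjoint. Call the projection of a part to the horizontal plane its \emph{shadow}. A rod's shadow is separated by an edge line from that of each plate with a vertex at the rod. By Lemma~\ref{lem:diagram} it is at positive distance from all other shadows. The same argument applies to the bolt and the plates, since the bolt lies in $y\le2r$. In a pincer, with the coordinates used above, the left and right plates lie on opposite sides of the second axis, and the lines of the two rays separate them from the middle plate. Among the walls, the line through the south side of the tray separates the first from the other three, and the line through the west side does the same for the fourth. The line parallel to the $y$-axis through the northeast corner separates the second from the third.

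Finally, each hook touches its rod, or the bolt, along a vertical plane. Tilt this plane slightly about the horizontal line in it at half the height of the hook's layer. Use the tilted plane to bound both parts, keeping their other face half-spaces. For a rod, tilt so that the lower hook is below its plane and the upper hook is above its plane. \emph{For the bolt, do the opposite}: the hook in the bottom layer is above its plane, and the hook in the top layer is below its plane.

The parts remain convex, and the separations just checked still apply. A hook's tip normal is used nowhere else on its rod, so small tilts leave a neighbourhood of every other contact point $x-rn$ unchanged. We also take the tilts so small that the bolt still contains the prism over its cell with a corner triangle of legs $\varepsilon$ removed, and that property~4 below holds.

All vertices can be made rational. Choose the points of the diagram, the points $O$ and the slopes of the normals to be rational, perturbing the named angles and the normals $n_2$ slightly. For each normal $n$, replace $r$ in $x-rn$ and in the rod's inequality by a nearby $r_n$ for which $r_nn$ is rational. Choose rational segment endpoints, trimming lines and tilted planes. The contact points stay on the required lines, and all the other conditions are open.

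We call the rods, plates and bolt together the \emph{cage}. It does not depend on $N$. Write $P\to Q$ if $P$ and $Q$ share a patch of a nonvertical plane with $P$ below it.

\begin{lemma}\label{lem:cage}
The cage has the following properties.
\begin{enumerate}
\item Each plate is held by the rods of its triple. Each rod is held by the three plates of any pincer with its tip there.
\item The relation $\to$ makes the cage a strongly connected directed graph.
\item In a planar arrangement of deviation below $1/100$, the shadow of every piece other than the bolt overlaps the shadow of the spacers.
\item The shadow of a rod, or of the bolt, overlaps only the shadows of its two hooks. The cage does not obstruct the bolt's slide in Proposition~\ref{prop:tray}, and afterwards the bolt's shadow overlaps no other.
\end{enumerate}
\end{lemma}

\begin{proof}
For a plate, the three contact normals lie on lines through the point $O$ of its blade. For a rod, they lie on lines through its point of the diagram. In both cases they positively span the plane. Taking contacts at half the height of the layer proves property~1.

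By Lemma~\ref{lem:diagram}, plates in consecutive layers share horizontal patches. So every plate lies on a directed path from the bottom plate to the top plate. For each rod we have lower hook $\to$ rod $\to$ upper hook. Finally, top plate $\to$ bolt $\to$ bottom plate. This proves property~2.

The spacers cover the part of the tray in $y\ge5r/2$, and every tile other than the bolt reaches $y=3r$. This gives property~3.

The first sentence of property~4 follows from the separations above. The bolt slides in the direction $45\dg$, which has positive inner product with the normals at $50\dg$ and $55\dg$. So it moves away from both hook planes, and it stays inside the tray and in $y<5r/2$. Without the tilts, its final shadow would be at positive distance from those of its hooks. This remains true for small tilts.
\end{proof}

\subsection{Proof of reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
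The assembly consists of the cage and the remaining pieces of the puzzle. Only the translations of these pieces depend on $N$, and they are rational and computable.

Suppose first that $\M$ halts on $N$. Perform the slides of Proposition~\ref{prop:tray}. By Lemma~\ref{lem:cage}(4), the bolt can then be lifted straight up. Lift the plates one at a time, from the top layer down, until all upper hooks are gone. Each rod can now be lifted, since its shadow overlaps only that of its lower hook and it lies above the plane separating them. Lift the remaining plates and pieces from the top layer down. Sending each part much less high than the preceding one makes all distances as large as we wish.

Suppose now that $\M$ does not halt on $N$. Call a position \emph{locked} if, after a rigid motion of the whole assembly, the cage is in its original position and the other pieces have undergone planar motions inside the tray. Consider a finite sequence of $h$-handed moves. Being locked is a closed condition, so there is a latest time $\tau$ up to which every position is locked. We show that $\tau$ is the end of the sequence.

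Up to time $\tau$, the section through the middle of the puzzle layer gives an $h$-handed motion of the planar puzzle, with a corner of the bolt removed. By Proposition~\ref{prop:tray} and the remark before Lemma~\ref{lem:confine}, at time $\tau$ the deviation is below $1/100$ and the bars show a point outside $\Ph$.

Assume that a move continues or begins after $\tau$. Of the $8h+1$ witness rods, nine belong to one group of that move. Use this group as the frame of reference, and consider a sufficiently short time interval after $\tau$. We apply Lemma~\ref{lem:cage}(1) repeatedly. The plates in the pincers of these nine witnesses can only translate vertically. Hence so can every inner rod. The same then follows for the plates in the pincers of the outer points, for every outer rod, and finally for every plate.

In particular, the four walls still contain the boundary of the tray at half height. By continuity the deviation of the pieces, now measured in space, is still below $1/100$. So Lemma~\ref{lem:read} applies, and the bars show a point of $S$. Since $\Ph$ is closed, this point is still outside $\Ph$, and therefore $g=0$. Thus the bolt too can only translate vertically.

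Every part of the cage has now been shown to undergo a small vertical translation. If $P\to Q$, the displacement of $Q$ is at least that of $P$. By Lemma~\ref{lem:cage}(2) all the displacements are equal, and they are zero because the nine witnesses are still.

By Lemma~\ref{lem:cage}(3), each remaining piece has at time $\tau$ a vertical chord from the spacer below it to the spacer above it. This chord has no room to lengthen. So the top and bottom faces of the piece stay in their planes, and its motion is planar. The position is therefore locked for a short time after $\tau$, a contradiction.

Every reachable position is thus locked. The tray lies in the convex hull of its walls, so the convex hull of the assembly is always congruent to that of the cage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Surround the puzzle of Proposition~\ref{prop:tray} by two polygons. The \emph{frame} is
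\[\bigl([0,W+1]\times[-1,H+2]\bigr)\cup\bigl([-2,0]\times[H,H+2]\bigr)\]
with the tray and the socket $[-1,0]\times[H,H+1]$ cut out. The \emph{door} is $[-1,0]\times[0,H+1]$ together with a tooth $[0,\delta]\times[1,3/2]$. The tooth lies in the shaved margin of the cell north of the bolt.

If $\M$ halts on $N$, solve the puzzle, so that the bolt moves east by $\delta$. Slide the door south by $1$, out of its socket, and then far to the west. By the theorem of Guibas and Yao, the pieces can follow it one at a time.

Otherwise, work relative to the frame and suppose that the door has been in its original position up to time $\tau$. Shortly after $\tau$, its chord on the line $y=H+1/2$ has no room to lengthen, so the door can only translate north or south. The socket prevents northward motion. A small southward motion leaves the tray closed, so the bolt is at home by Proposition~\ref{prop:tray} and blocks the tooth. Hence the door never moves, and every piece stays in the tray.
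\end{proof}

\section{Conclusion}

For each fixed $h\ge2$, it is undecidable whether convex polyhedra can be taken apart with $h$ hands, even for one fixed set of parts. The computation takes place in a bounded region and creates no objects. It follows also that no computable function of $N$ bounds the number of slides needed to separate the solvable assemblies by a fixed large distance. Such a bound would reduce the halting of $\M$ to the decidable first-order theory of the reals.

The construction depends on exact contacts, as any such construction with convex parts must, and we have made no attempt to keep the number of parts small. It would be interesting to know the least number of convex parts for which two-handed disassembly is undecidable, and whether the result holds when all the parts are congruent.

\begin{thebibliography}{99}
\bibitem{abel} Z.~Abel and D.~Hendrickson. Baba Is Universal. In \emph{FUN 2024}, LIPIcs 291, 1:1--1:15, 2024.
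\bibitem{geobotics} M.~Abrahamsen and D.~Halperin. Ten problems in geobotics. arXiv:2408.12657, 2024.
\bibitem{packing} M.~Abrahamsen, T.~Miltzow and N.~Seiferth. Framework for $\exists\mathbb R$-completeness of two-dimensional packing problems. In \emph{FOCS}, 2020.
\bibitem{chazelle} B.~Chazelle, T.~Ottmann, E.~Soisalon-Soininen and D.~Wood. The complexity and decidability of separation. In \emph{ICALP}, LNCS 172, 1984.
\bibitem{geller} J.~Geller. Baba is You is Undecidable. arXiv:2205.00127, 2022.
\bibitem{guibas} L.~J. Guibas and F.~F. Yao. On translating a set of rectangles. In \emph{STOC}, 1980.
\bibitem{hearn} R.~A. Hearn and E.~D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. \emph{Theoretical Computer Science} 343, 2005.
\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
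\bibitem{moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 1990.
\bibitem{natarajan} B.~K. Natarajan. On planning assemblies. In \emph{Symposium on Computational Geometry}, 1988.
\bibitem{post} E.~L. Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic} 12, 1947.
\bibitem{reif} J.~H. Reif, J.~D. Tygar and A.~Yoshida. Computability and complexity of ray tracing. \emph{Discrete \& Computational Geometry} 11, 1994.
\bibitem{schwartz} J.~T. Schwartz and M.~Sharir. On the ``piano movers'' problem II. \emph{Advances in Applied Mathematics} 4, 1983.
\bibitem{snoeyink} J.~Snoeyink and J.~Stolfi. Objects that cannot be taken apart with two hands. \emph{Discrete \& Computational Geometry} 12, 1994.
\bibitem{vendittelli} M.~Vendittelli, J.-P. Laumond and B.~Mishra. Decidability in robot manipulation planning. arXiv:1811.03581, 2018.
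\bibitem{wilson} R.~H. Wilson, L.~Kavraki, J.-C. Latombe and T.~Lozano-P\'erez. Two-handed assembly sequencing. \emph{International Journal of Robotics Research} 14, 1995.
\end{thebibliography}

\end{document}
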